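# Approximability of Fixed-Row Placement for Wirelength Minimization with Free Sites

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detailed placement problem in which each cell stays in its assigned row, while the order and positions of the cells in all rows are optimized together. Suppose that the layout has $S$ sites in rows of length $K$, and that at least a fraction $\varepsilon\ge 0$ of each row is white-space. For cells of bounded width, with any fixed pins confined to a bounded number of vertical lines, we give a randomized polynomial-time algorithm with expected approximation ratio

$$O\big(\min\{\varepsilon^{-2}\log^3 S,\ K^{2/3}\log S\}\big)$$

for both total half-perimeter and total horizontal width of the nets. For total width, the factor $\min\{\varepsilon^{-2},K^{2/3}\}$ is optimal (i) up to $K^\delta$, for every $\delta>0$, unless P = NP, and (ii) up to polylogarithmic factors under the Exponential Time Hypothesis. The same holds for half-perimeter when $\varepsilon\ge K^{-1/7}$. Even half-empty rows do not admit ratio $(\log S)^{1-\delta}$ for multi-pin nets, unless NP has zero-error quasi-polynomial algorithms.

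## 1 Introduction

Detailed placement of a standard-cell layout chooses an order and positions for the cells of each row, after the row assignment has been made. Once the orders are given, positions are easy to optimize. Kahng, Tucker and Zelikovsky [15] solved this problem exactly for one row with free sites, by dynamic programming and by their Clumping Algorithm (see also [3]). With all orders given, even the simultaneous optimization of all rows is a linear program; see [14] for a flow formulation in layered graph drawing.

Choosing the orders is NP-hard. The method of [15] sweeps through the rows, reordering each heuristically and then placing it optimally. This works well on industry placements, but no guarantee follows from optimality of each separate row. For example, put cells $a,b,c,d$ in four consecutive rows, with nets $ab$, $bc$, $cd$ of weights $2,1,2$. If $a,b$ are at the left end and $c,d$ are at the right end, no change to a single row helps. Yet the wirelength is $\Omega(K)$ times the optimum, where $K$ is the row length.

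In this work, we ask how well the whole problem can be solved, and how the answer depends on the white-space. For one row of unit cells with two-pin nets and no fixed pins, the problem is minimum linear arrangement, which has an $O(\sqrt{\log n})$-approximation [13]. If such cells may choose their rows in a square array, an $O(\log n)$-approximation is known [19]; with preplaced cells, the best ratio grows polynomially in their number [10]. These algorithms do not respect a given row assignment, which forces connected cells of many rows to line up horizontally. For an unbounded number of rows, we know of no earlier guarantee better than the trivial $O(K)$.

Let $S$ be the total number of sites, and let at least a fraction $\varepsilon$ of each row be free. The *width* of a net is the number of columns met by its bounding box. We obtain the following results.

- The *Shifting Algorithm* has expected ratio $O(\min\{\varepsilon^{-2}\log^3S,\ K^{2/3}\log S\})$ for total width and for total half-perimeter (Theorem 1). Here cell widths are bounded, and fixed pins lie on a bounded number of vertical lines, such as the two sides of the layout. The number of rows, the net sizes and the net weights are arbitrary.
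- For total width, the entire tradeoff $\min\{\varepsilon^{-2},K^{2/3}\}$ is optimal up to a factor $K^\delta$ unless P = NP, and up to polylogarithmic factors under the Exponential Time Hypothesis (ETH). For half-perimeter, we prove the corresponding lower bound $\min\{\varepsilon^{-2},K^{2/7}\}$ (Theorem 2).
- With multi-pin nets, ratio $(\log S)^{1-\delta}$ is impossible even for $\varepsilon=1/2$, unless NP has zero-error quasi-polynomial algorithms (Theorem 3).

Thus any constant fraction of white-space changes the achievable ratio from polynomial to polylogarithmic.

Section 2 states the problem, and Section 3 gives a linear programming relaxation. Section 4 describes the algorithm, and Section 5 shows how white-space keeps its legalization step cheap. Sections 6 and 7 prove the hardness results. Section 8 summarizes the bounds and lists open questions.

## 2 Notation and Problem Statement

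**The All-Rows Problem.** We are given $r$ rows at heights $1,\dots,r$, each with sites $0,\dots,K-1$. We are also given cells, each assigned to one row, and weighted nets. We seek a non-overlapping placement of all cells in their rows with minimum wirelength.

Our conventions are as follows.

- The number of sites is $S=rK\ge3$. Running times are measured in $S$ and the size of the netlist.
- A cell $v$ occupies $w_v$ consecutive sites, and $w=\max_v w_v$. For a set $Y$ of cells, $w(Y)=\sum_{v\in Y}w_v$.
- The *position* of a cell is its leftmost site. A movable pin on $v$ has a given offset in $\{0,\dots,w_v-1\}$ from that position.
- *Fixed pins* lie at integer points outside the array of sites. They have $f$ distinct $x$-coordinates.
- A net $N$ has weight $\omega_N\ge0$. It contains a movable pin, and another pin that is not on the same cell. (Any other net has constant length.)
- The instance has *white-space* $\varepsilon\in[0,1)$ if the cells of each row have total width at most $(1-\varepsilon)K$.
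- The difference between the largest and smallest $x$-coordinates of the pins of $N$ is $span(N)$. The corresponding difference of $y$-coordinates is $height(N)$; it does not depend on the placement.

The *total width* and *total half-perimeter* of a placement $P$ are

$$W(P)=\sum_N\omega_N\big(span(N)+1\big),\qquad H(P)=\sum_N\omega_N\big(span(N)+height(N)\big).$$

Both differ by a constant from the total span used in [15].¹ Every net has half-perimeter at least 1, so $W(P)\le2H(P)$. To obtain ratio $O(\alpha)$ for both objectives, where $\alpha\geq 1$, it therefore suffices to produce a random placement with

$$\mathbb E\sum_N\omega_N\,span(N)\le O(\alpha)\,W^*,\qquad\text{where } W^*=\min_PW(P).\tag{1}$$

Moving the $x$-coordinate of each fixed pin to the nearest value in $[0,K-1]$ lowers each span by a constant. In proving (1), we assume this has been done.

¹ Total span itself has no finite approximation ratio unless P = NP. Given a graph, create a row of three sites for each edge, containing one unit cell per endpoint. Join the cells of each vertex by a net. Total span zero is possible exactly when the graph is 3-colorable.

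## 3 A Lower Bound on Wirelength

We use a spreading-metric relaxation in the style of [7], imposing the spreading constraints separately in each row. Represent each $x$-coordinate of a fixed pin by a *terminal*. Let $U$ be the set of cells and terminals, so $|U|\le2S$, and regard each net as a subset of $U$.

The linear program minimizes $\sum_N\omega_N\ell_N$ subject to the following constraints:

- $d$ is a metric on $U$, with $d(u,v)\ge1$ for $u\ne v$;
- the distance between two terminals is the difference of their coordinates;
- $\ell_N\ge d(u,v)$ for all $u,v\in N$;
- for every $u\in U$ and every set $Y$ of cells from one row,

$$\sum_{v\in Y}w_v\,d(u,v)\ge\frac{w(Y)^2-w^2}{4}.\tag{2}$$

**Lemma 1** *The program can be solved in polynomial time, and its value is at most $wW^*$. In any feasible solution, the cells of one row within distance $\Delta\ge w$ of a point $u$ have total width at most $5\Delta$.*

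**Proof.** Take a placement of cost $W^*$, and view site $x$ as the interval $[x-\frac12,x+\frac12]$. Let $c_v$ be the center of cell $v$, or the coordinate of terminal $v$. For $u\neq v$, set $d(u,v)=\max\{1,|c_u-c_v|\}$.

The cells of $Y$ are disjoint, so the integral of $|x-c_u|$ over their union is at least $w(Y)^2/4$. The integral over cell $v$ equals $w_v|c_v-c_u|$ unless $c_u$ is interior to $v$. In that one case it is larger by at most $w^2/4$. This proves (2). The diameter of $N$ is at most $span(N)+w\le w(span(N)+1)$, which bounds the value.

For separation, note that $-w(Y)^2/4=\min_\tau(\tau^2-\tau w(Y))$. Hence, for fixed $u$ and a fixed row, some most violated constraint (2) has the form $Y=\{v:d(u,v)<\tau\}$. It can be found by sorting, so the ellipsoid method applies.

Finally, if $Y$ lies within distance $\Delta$ of $u$, then (2) gives $w(Y)^2\le4\Delta w(Y)+w^2$. Thus $w(Y)\le4\Delta+w\le5\Delta$. □

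We will partition an optimal metric $d$ using the following result. Write $Ball(u,t)$ for the closed ball of radius $t$ about $u$.

**Lemma 2** ([18, Lemma 3.1], building on [4, 8]) *For every $\Delta>0$, one can sample in polynomial time a partition of $U$ into parts of diameter at most $\Delta$ with the following property. For all $u$ and $0<t\le\Delta/8$, the probability that $Ball(u,t)$ is not contained in one part is at most*

$$\frac{16t}{\Delta}\,\ln\frac{|Ball(u,\Delta)|}{|Ball(u,\Delta/8)|}.$$

## 4 Shifting Algorithm

With one row, the clusters of a hierarchical partition can be placed side by side. With many rows this takes too much space, because clusters that use different rows must share columns. We instead superimpose the clusters, shifting each one randomly relative to its parent. This is a hierarchical form of the random delays used in job-shop scheduling [17].

Define

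$$\eta=\max\{\varepsilon,\ K^{-1/3}\ln S\},\qquad \alpha=w(1+f)\,\eta^{-2}\ln^3S,$$

$$A=\big\lceil1600(1+f)\,\eta^{-2}\ln S\,\log_2(2K)\big\rceil,\qquad \Delta_j=2^jw.$$

If $\eta>1$ or $Aw\ge2K$, then $K=O(\alpha)$ and every legal placement satisfies (1). So assume that $\eta\le1$ and $Aw<2K$. Let $L$ be the least integer with $A\Delta_L\ge2K$. Then $1\le L\le\log_2(2K)$.

Shifts are made on the cycle $\mathbb Z_{2K}$, which is then folded onto the row. For $0\le y<2K$, let $fold(y)=\min\{y,\,2K-1-y\}$. This map is two-to-one and does not increase distances.

**Shifting Algorithm**

```
1. Solve the linear program of Section 3.
2. For j = 0,..,L sample a partition Q_j by Lemma 2, with Δ = Δ_j.
   The level-j clusters are the parts of the common refinement
   of Q_j,..,Q_L.
3. For j = L down to 0, give each level-j cluster C a base in Z_2K:
     if C contains a terminal
       then base(C) <- coordinate of its leftmost terminal
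     else if j = L
       then base(C) <- a uniform element of Z_2K
     else base(C) <- base(parent of C) + ξ_C,
          where ξ_C is uniform in {0,..,A·Δ_j - 1}
   // all random choices are independent
4. For each cell v, set its target t_v <- fold(base(C)),
   where C is the level-0 cluster of v.
5. Apply LEGALIZE to each row.

Procedure LEGALIZE
   Number the cells of the row 1,..,n so that t_1 <= .. <= t_n
   q_1 <- t_1
   for i = 2,..,n:  q_i <- max(t_i, q_{i-1} + w_{i-1})
   Place each cell i at p_i = min(q_i, K - (w_i + .. + w_n))
```

The sweeps of the Clumping Algorithm [15] can be run afterwards, since they never increase wirelength.

Define the target of a terminal to be its coordinate. The *target span* of a net is the largest difference between the targets of its members.

**Lemma 3** *The expected target span of a net $N$ is $O(A(w+\ell_N\log S))$.*

**Proof.** The base of a level-$i$ cluster is within cyclic distance $A\Delta_i$ of the base of its parent. For a shifted cluster this is immediate. Otherwise both bases are terminals of the parent, so they are within $\Delta_{i+1}\le A\Delta_i$. Also, a terminal is within $\Delta_0$ of the base of its level-0 cluster. Hence every target in a level-$j$ cluster $C$ is within

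$$\Delta_0+\sum_{i<j}A\Delta_i\le A\Delta_j$$

of $fold(base(C))$.

If no $Q_j$ splits $N$, its target span is at most $2Aw$. Otherwise, let $j$ be the largest index for which $Q_j$ splits $N$. The target span is at most $2A\Delta_{j+1}$ if $j<L$, and at most $K\le A\Delta_L$ if $j=L$. Its expectation is therefore at most

$$2Aw+4A\sum_{j=0}^L\Delta_j\Pr[Q_j\text{ splits }N].$$

The terms of the sum with $\Delta_j<8\ell_N$ total at most $16\ell_N$. For the other terms, fix $u\in N$ and apply Lemma 2 to $Ball(u,\ell_N)\supseteq N$. The logarithms telescope in steps of three, so these terms total at most $48\ell_N\ln|U|$. □

We say that a row has *overflow at most $D$* if, for every interval $I$ of sites, its cells with targets in $I$ have total width at most $|I|+D$.

**Lemma 4** *LEGALIZE always returns a legal placement. If the row has overflow at most $D$, then $|p_i-t_i|\le D$ for every $i$.*

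**Proof.** Let $q'_i=K-(w_i+\dots+w_n)$. Both $(q_i)$ and $(q'_i)$ are nonnegative and increase by at least $w_i$ from index $i$ to $i+1$. The same holds for their minimum $(p_i)$, and $p_n+w_n\le K$. Thus the placement is legal.

The overflow bound gives $w_i+\dots+w_j\le t_j-t_i+1+D$ for $i\le j$. Therefore

$$t_j\le q_j=\max_{i\le j}\,(t_i+w_i+\dots+w_{j-1})\le t_j+D.$$

Also $q'_j\ge K-(t_n-t_j+1+D)\ge t_j-D$, because $t_n\le K-1$. □

## 5 Exploiting White-Space

It remains to bound the overflow. Targets in the same cluster are strongly correlated, and losing a constant factor in the load of an interval would be too much. We track an exponential moment up the cluster tree; a related induction is used for rounding on trees in [9]. Here we sum the moment over all possible bases. A random shift preserves this sum while making each individual term small, so very little is lost at each level.

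**Lemma 5** *Let $\lambda=\lceil160\,w\eta^{-2}\ln S\rceil$. With probability at least $1-1/S$, every row has overflow at most*

$$D=(\eta-\varepsilon)K+2\lambda+5wf.$$

**Proof.** Set $\theta=\eta/(40w)$ and $\beta=40\theta\lambda/A$. We have $\lambda\le Aw/2<K$ and $\theta\lambda\le5\eta^{-1}\ln S$. The choice of $A$ then gives

$$L\beta\le\eta/8,\qquad fL\beta\le\eta\theta\lambda/6.\tag{3}$$

Fix the partitions, a row, and an interval $I$ of $\lambda$ sites. Call a cluster *floating* if it has no terminal. For a floating cluster $C$ of level $j$, let $m(C)$ be the total width of its cells in this row. By Lemma 1, $m(C)\le5\Delta_j$. Let $X_C$ be the total width of those of these cells whose targets lie in $I$.

For $y\in\mathbb Z_{2K}$, let $G_C(y)$ be the expectation of $e^{\theta X_C}-1$ when $base(C)$ is set to $y$. Write $\|G\|=\sum_yG(y)$. We prove by induction on $j$ that

$$\|G_C\|\le(1+\eta/8)(1+\beta)^j\cdot2\lambda\theta\,m(C).\tag{4}$$

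By (3), the product of the first two factors is at most $e^{\eta/4}\le1+\eta/3\le2$. We will also use $e^z-1\le z(1+z)$ for $0\le z\le1$.

For $j=0$, the function $G_C$ equals $e^{\theta m(C)}-1$ on the $2\lambda$ points that fold into $I$, and is zero elsewhere. Since $\theta m(C)\le\eta/8$, (4) follows.

For $j\ge1$ and each child $C'$ of $C$, let $F_{C'}(y)=\mathbb E\,G_{C'}(y+\xi_{C'})$. Then $\|F_{C'}\|=\|G_{C'}\|$. The shift is uniform on $A\Delta_{j-1}<2K$ distinct residues, so the induction hypothesis gives

$$F_{C'}(y)\le\frac{\|G_{C'}\|}{A\Delta_{j-1}}\le\frac{4\lambda\theta\,m(C')}{A\Delta_{j-1}}.\tag{5}$$

Summing over the children and using $m(C)\le10\Delta_{j-1}$, we get $\sum_{C'}F_{C'}(y)\le\beta$. Given $base(C)$, the children are independent. Hence

$$G_C(y)=\prod_{C'}\big(1+F_{C'}(y)\big)-1\le(1+\beta)\sum_{C'}F_{C'}(y).$$

Summing over $y$ proves (4).

Now let $X$ be the sum of $X_C$ over all floating clusters that have no floating parent. These variables are independent, so $\ln\mathbb E\,e^{\theta X}\le\sum_C(\mathbb E\,e^{\theta X_C}-1)$. There are two kinds of terms.

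- A cluster of level $L$ has a uniform base and contributes $\|G_C\|/(2K)$. By (4) and the white-space assumption, these terms total at most $(1+\eta/3)(1-\varepsilon)\theta\lambda$.
- A cluster of level $j<L$ contributes $F_C(y)$, where $y$ is the fixed base of its parent. All such clusters of level $j$ lie within distance $\Delta_{j+1}$ of the terminals, so their values $m(C)$ total at most $5f\Delta_{j+1}$. The bound (5) applies to them as well, and shows that they contribute at most $f\beta$ per level.

By (3), it follows that $\ln\mathbb E\,e^{\theta X}\le(1-\varepsilon+\eta/2)\theta\lambda$. Markov's inequality gives

$$\Pr[X>(1-\varepsilon+\eta)\lambda]\le e^{-\eta\theta\lambda/2}\le S^{-2}.$$

There are at most $S$ choices of the row and of $I$. With probability at least $1-1/S$, none of these events occurs.

An arbitrary interval $I'$ is covered by $\lceil|I'|/\lambda\rceil$ intervals of length $\lambda$. The cells not counted so far belong to level-0 clusters with a terminal, and have total width at most $5wf$ per row. So the total width with targets in $I'$ is at most

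$$(1+\eta-\varepsilon)(|I'|+\lambda)+5wf\le|I'|+D.\qquad\square$$

**Theorem 1** *The Shifting Algorithm runs in polynomial time and always returns a legal placement. For both $W$ and $H$, its expected approximation ratio is*

$$O\big(w(1+f)\cdot\min\{\varepsilon^{-2}\log^3S,\ K^{2/3}\log S\}\big),$$

*where $\varepsilon^{-2}=\infty$ if $\varepsilon=0$.*

**Proof.** The stated ratio is $O(\alpha)$. The term $(\eta-\varepsilon)K$ is zero if $\eta=\varepsilon$. Otherwise it is at most $\eta K=\eta^{-2}\ln^3S$. Thus $D=O(\alpha)$.

When the conclusion of Lemma 5 holds, Lemma 4 shows that $span(N)$ exceeds the target span by at most $2D+w$. The remaining outcomes add at most $K/S\le1$ to its expectation. By Lemmas 1 and 3, and since $\sum_N\omega_N\le W^*$,

$$\mathbb E\sum_N\omega_N\,span(N)\le O(A\log S)\sum_N\omega_N\ell_N+O(Aw+D)\sum_N\omega_N=O(\alpha)\,W^*.$$

This is (1). □

## 6 Hardness with Little White-Space

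The factor $\varepsilon^{-2}$ comes from random fluctuations: a superposition of $M$ clusters has relative error about $1/\sqrt M$, which the white-space must absorb. We now construct instances in which avoiding such an error requires solving an NP-complete problem.

We reduce from *positive 1-in-3 SAT*. An instance $\varphi$ consists of clauses of three variables each. A solution is a set of variables that meets every clause exactly once. Let $s$ be the number of variables plus the number of clauses. The problem is NP-complete by a linear-size reduction from 3-SAT [21], so under ETH it has no $2^{o(s)}$-time algorithm [12].

**Blocks.** Take the $k$-dimensional hypercube on $M=2^k\ge4$ vertices, and orient its edges arbitrarily. At least $\min\{|Y|,M-|Y|\}$ edges join any vertex set $Y$ to its complement [11].

Each *block* $b$ has an integer vector $a_b$, whose coordinates are the pairs $(e,c)$ of a hypercube edge and a clause. Unspecified entries are zero.

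- Each vertex $u$ has a *vertex block*. Its entry at $(e,c)$ is $-1$ if $u$ is the tail of $e$, and $-2$ if $u$ is the head of $e$.
- Each pair of an edge $e$ and a variable $i$ has an *item block*. Its entry at $(e,c)$ is $1$ for every clause $c$ containing $i$.

Then $\sum_ba_b=0$. Put $g=2ks+1$. Every block has $\|a_b\|_1<g$, and the number $B$ of blocks is at most $gM$.

**Rows.** We turn many small errors into large errors by taking signed sums, as is done with Hadamard matrices in the discrepancy hardness proof of [5]. Let $\Lambda$ be a list of $\pm1$ vectors such that the coordinates of a uniform member are unbiased and 4-wise independent. A list whose size is at most quadratic in the dimension, up to a constant, can be constructed in polynomial time [1]. So we may take $R=|\Lambda|=O(g^2M^2)$.

For any vector $y$ and uniform $\sigma\in\Lambda$, the variable $Z=\langle\sigma,y\rangle$ has $\mathbb EZ^2=\|y\|_2^2$ and $\mathbb EZ^4\le3\|y\|_2^4$. As in [2], Hölder's inequality $\mathbb EZ^2\le(\mathbb E|Z|)^{2/3}(\mathbb EZ^4)^{1/3}$ yields

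$$\sum_{\sigma\in\Lambda}|\langle\sigma,y\rangle|\ge R\,\|y\|_2/\sqrt3.\tag{6}$$

Create two rows $\sigma^+$ and $\sigma^-$ for each $\sigma\in\Lambda$, and one *hub row*. Thus $r=2R+1$.

**Cells and nets.** All cells have unit width. Let $h=1$ for objective $W$, and $h=r$ for objective $H$. Each block consists of $T$ *slices*, numbered $1,\dots,T$.

A slice of block $b$ has $g\pm\langle\sigma,a_b\rangle$ cells in row $\sigma^\pm$. It also has $g$ cells in the hub row, one of which is its *hub*. Every other cell of the slice is joined to the hub by a two-pin net of weight 1. The hubs of consecutive slices of a block are joined by a two-pin net of weight $hR$, called a *link*.

Since $\sum_ba_b=0$, every row contains exactly $K_0=gBT\le g^2MT$ cells. The rows have length $K\ge K_0$.

**Lemma 6** *If $\varphi$ has a solution, some placement has cost at most $8g^2hRK_0$.*

**Proof.** Form one group for each vertex, starting with its vertex block. For each edge, give the item blocks of the variables in the solution to the tail, and the remaining item blocks to the head. Each group has at most $g$ blocks, and their vectors sum to zero.

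Place the groups from left to right. Within a group, place the first slices of all its blocks, then the second slices, and so on. Each such round has the same number of cells in every row, and this number is at most $g^2$. The rounds therefore occupy the same columns in all rows. Every net lies within two consecutive rounds, so its width is at most $2g^2$.

The nets of weight 1 number at most $rK_0\le3RK_0$, and each costs at most $2g^2h$ in the relevant objective. The links have height zero and total weight at most $hRK_0$. Adding the two contributions proves the lemma. □

**Lemma 7** *Suppose that $T\ge h\sqrt M$ and $K-K_0\le T\sqrt M/5$. If $\varphi$ has no solution, every placement has cost at least $hRK_0M/(16g^3)$.*

**Proof.** *Cut $x$* is the vertical line with $x$ sites of each row to its left. The total weighted span is the sum, over all cuts, of the weight of the crossing nets.

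The vertex blocks have $MT$ hubs, all in one row. Hence at least $MT/2$ cuts have between $MT/4$ and $3MT/4$ of these hubs on their left. It suffices to show that each such cut is crossed by weight at least $hRM/(8g)$, since $MT\ge K_0/g^2$.

Fix such a cut $x$. Let $z_b$ be the fraction of the hubs of block $b$ that lie on its left. Call $b$ *split* if $0<z_b<1$. Every split block has a crossing link. If at least $M/(16k)$ blocks are split, we are done, because $g\ge2k$.

Otherwise, let $Y$ be the set of vertices whose blocks have $z_b=1$. Then $3M/16\le|Y|\le3M/4$, so at least $3M/16$ edges join $Y$ to its complement. Discard every edge that has a split item block or a split vertex block at one of its ends. Each split block discards at most $k$ edges, so at least $M/8$ remain.

Let $y=\sum_bz_ba_b$, and consider a remaining edge $e$. Let $J$ be the set of variables whose item blocks on $e$ have $z_b=1$. If the tail of $e$ is in $Y$, then $y_{(e,c)}=|J\cap c|-1$ for every clause $c$. If the head is in $Y$, then $y_{(e,c)}=|J\cap c|-2$. These integers cannot all vanish, since then $J$ or its complement would solve $\varphi$. Thus $\|y\|_2^2\ge M/8$, and (6) gives

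$$\sum_{\sigma\in\Lambda}|\langle\sigma,y\rangle|\ge R\sqrt M/5.$$

If every cell were on the same side of the cut as its hub, the numbers of cells on the left in rows $\sigma^+$ and $\sigma^-$ would differ by $2T|\langle\sigma,y\rangle|$. The actual numbers both lie between $x-(K-K_0)$ and $x$. So at least $2T|\langle\sigma,y\rangle|-(K-K_0)$ cells of these two rows are separated from their hubs.

Each separated cell gives a different crossing net. Summing over $\sigma$, the crossing weight is at least

$$\frac{2RT\sqrt M}{5}-R(K-K_0)\ge\frac{RT\sqrt M}{5}\ge\frac{hRM}{5}.\qquad\square$$

**Theorem 2** *Let $\varepsilon=\varepsilon(K)\in[0,1/2]$ be computable in time polynomial in $K$. Define*

$$\mu=\min\{\varepsilon^{-2},K^{2/3}\}\ \text{ for objective }W,\qquad \mu=\min\{\varepsilon^{-2},K^{2/7}\}\ \text{ for objective }H.$$

*Consider instances with white-space $\varepsilon$, unit cells, weighted two-pin nets, no fixed pins, and at most $K^2$ rows. No polynomial-time algorithm achieves either of the following ratios for all large $K$:*

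*(i) $\mu/K^\delta$ for a fixed $\delta>0$, unless P = NP;*

*(ii) $\mu/\log^{28}K$, unless ETH fails.*²

**Proof.** Given $\varphi$, take $K=s^{\lceil10/\delta\rceil}$ for (i), and $K=2^{\lceil\sqrt s\rceil}$ for (ii). Put $\bar g=3s\log_2K$. Let $M$ be the largest power of two not exceeding $\mu/(c_0\bar g^4)$, where $c_0\ge1600$ is a sufficiently large absolute constant.

An approximation ratio is at least 1. So if the supposed algorithm exists, then $\mu\ge K^\delta$ or $\mu\ge\log^{28}K$, respectively. In particular, $M\ge4$ for large $s$. Also $g\le\bar g$.

Set $T=\lfloor(1-\varepsilon)K/(gB)\rfloor$, so that the instance has white-space $\varepsilon$. Since $gB\le\bar g^2M\le K/4$, we have

$$T\ge\frac{K}{4\bar g^2M}.$$

The choice of $M$ gives $\varepsilon\le1/(40\bar g^2\sqrt M)$ and $40\bar g^4M^{3/2}\le K$. Therefore

$$K-K_0\le\varepsilon K+\bar g^2M\le\frac{K}{20\bar g^2\sqrt M}\le\frac{T\sqrt M}{5}.$$

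The condition $T\ge h\sqrt M$ follows from $K\ge4h\bar g^2M^{3/2}$. For $W$, this holds because $h=1$. For $H$, the right side is $O(\bar g^4M^{7/2})$, which is at most $K$ because $M\le K^{2/7}/(c_0\bar g^4)$. Moreover, $r=O(\bar g^2M^2)\le K^2$, and the instance is constructed in time polynomial in $K$.

Lemmas 6 and 7 now separate solvable from unsolvable instances $\varphi$ by a factor of at least

$$\frac{M}{128g^5}\ge\frac{\mu}{256\,c_0\,\bar g^{\,9}}.$$

In case (i), $\bar g^{\,9}=o(K^\delta)$, so the algorithm decides $\varphi$ in polynomial time. In case (ii), $\bar g^{\,9}=O(\log^{27}K)$, so it decides $\varphi$ in time $2^{O(\sqrt s)}$. □

² By Markov's inequality, the same proof excludes randomized algorithms with these expected ratios, assuming $\mathrm{NP}\not\subseteq\mathrm{BPP}$ and randomized ETH, respectively.

## 7 Hardness with Ample White-Space

For constant $\varepsilon$, some power of the logarithm is still necessary. The argument adapts the vector scheduling reduction of Chekuri and Khanna [6], together with Sandeep's amplification by graph products [20]. Since our objective is a sum, we need a version that tolerates stretching half of the nets arbitrarily.

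We use Khot's hardness result [16]. For some $\gamma>0$, the chromatic number of an $n$-vertex graph cannot be approximated within $n/2^{(\log n)^{1-\gamma}}$, even in quasi-polynomial time, unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(2^{(\log n)^{O(1)}})$.

**Theorem 3** *Assume $\mathrm{NP}\not\subseteq\mathrm{ZPTIME}(2^{(\log n)^{O(1)}})$, and fix $\delta\in(0,1)$. No polynomial-time algorithm has ratio $(\log S)^{1-\delta}$ for $W$ or $H$ on instances with white-space $1/2$, unit cells, multi-pin nets and no fixed pins.*

**Proof.** We use such an algorithm to color a graph on a set $V$ of $n$ vertices. Let $t=\lceil(2/\delta)\log_2\log_2n\rceil$. Suppose first that the graph has no isolated vertices and is $\chi$-colorable, where $4\le\chi\le n$.

Define certain sets of strings over $V$, called *forks*. The fork of depth 0 consists of the empty string. A fork of depth $j$ is a set $uF\cup vF'$, where $uv$ is an edge and $F,F'$ are forks of depth $j-1$. A fork of depth $t$ has $2^t$ strings. There are at most $n^{2^{t+1}}$ such forks, and every string of $V^t$ belongs to one.

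Create one row for each fork of depth $t$, and let $r$ be the number of rows. Each string receives $2r$ cells in every row whose fork contains it. All cells of a string form one net of weight 1. Take $K=2r\chi^t$, so every row is at most half full.

Divide the columns into $\chi^t$ bands of length $2r$, indexed by sequences of colors. In a proper coloring, the strings of a fork have distinct color sequences. Placing each string in its band is therefore legal, and every net costs at most $3r$.

We have $\log S=O(2^t\log n)$. For large $n$, the ratio $\kappa$ of the supposed algorithm is thus less than $2^{t-2}$. In its output, at least half of the nets have span at most $6\kappa r$. Among these, a set $Z$ of at least $n^t/(2\chi^t)$ strings have their leftmost pins in the same band. All their cells lie within $8\kappa r<2r\cdot2^t$ columns, so $Z$ contains no fork.

We claim that a fork-free set $Z\subseteq V^j$ of density at least $j\rho>0$ yields an independent set of at least $\rho n$ vertices. Let $Z_u=\{z:uz\in Z\}$. The vertices $u$ for which $Z_u$ contains a fork of depth $j-1$ form an independent set. If there are fewer than $\rho n$ of them, some fork-free $Z_u$ has density greater than $(j-1)\rho$. This is impossible for $j=1$, and for $j>1$ we recurse on $Z_u$. The claim follows.

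We thus find an independent set containing a fraction $1/(2t\chi^t)$ of the vertices. Remove it and repeat with the same $t$, adding any isolated vertices directly to the next independent set. This colors the graph with $O(t\chi^t\log n)$ colors in quasi-polynomial time.

Try every $\chi$, and keep the best valid coloring, including the trivial one. If the chromatic number is at most $n^{1/(2t)}$, we use $O(t\sqrt n\log n)$ colors. Otherwise the trivial coloring has ratio at most $n^{1-1/(2t)}$. In both cases the ratio is at most $n^{1-\Omega(1/\log\log n)}$, contradicting [16]. □

## 8 Summary and Future Directions

Table 1 collects the bounds. For total width, the first $K^{2/3}$ free sites in each row do not improve the exponent of the best ratio. Beyond that point, the ratio falls with the square of the white-space, up to lower-order factors.

| White-space $\varepsilon$ | Shifting Algorithm | Hardness for $W$ | Hardness for $H$ |
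|---|---|---|---|
| constant in $(0,1/2]$ | $O(\log^3S)$ | $(\log S)^{1-\delta}$ | $(\log S)^{1-\delta}$ |
| $K^{-\gamma}$, $0<\gamma\le1/7$ | $O(K^{2\gamma}\log^3S)$ | $K^{2\gamma-\delta}$ | $K^{2\gamma-\delta}$ |
| $K^{-\gamma}$, $1/7<\gamma<1/3$ | $O(K^{2\gamma}\log^3S)$ | $K^{2\gamma-\delta}$ | $K^{2/7-\delta}$ |
| $0\le\varepsilon\le K^{-1/3}$ | $O(K^{2/3}\log S)$ | $K^{2/3-\delta}$ | $K^{2/7-\delta}$ |

Table 1: Approximation ratios for bounded $w$ and $f$. The hardness bounds hold for every small $\delta>0$, under the assumptions of Theorems 2 and 3.

These are worst-case results. The constants in the algorithm are large, and we have not evaluated it experimentally. Three questions remain open.

1. What is the exact exponent for half-perimeter with full rows? It lies between $2/7$ and $2/3$.
2. What is the right power of $\log S$ for constant white-space? It lies between 1 and 3.
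3. Are better ratios possible when each cell has few pins and nets join only nearby rows? Our hard instances use nets that cross many rows.
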